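\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\tnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Degree- and permeability-robust preconditioning of a hybridizable
discontinuous Galerkin method for the coupled Stokes--Darcy system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a block-diagonal preconditioner for a statically condensed
hybridizable discontinuous Galerkin discretization of the Stokes--Darcy system
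in two and three dimensions. For constant viscosity, a shape-regular mesh of the
Stokes region, and a penalty proportional to $k^2$, we bound the condition
number independently of the mesh size, the polynomial degree $k$, the viscosity,
and arbitrary permeability and slip tensor fields. This removes both the
relation between slip and permeability and the dependence on $k$ from the
result of Henr\'iquez, Kuchta, Lee, and Rhebergen [arXiv:2604.22641]. The
preconditioner uses no fractional operators. It requires three sparse symmetric
positive definite solves, which we take to be exact, and one of these contains
auxiliary unknowns. We also give a two-dimensional example, with permeability
$\diag(1,h^3)$, in which every positive definite block-diagonal preconditioner
of bounded stencil on the face unknowns alone has a condition number at least of
order $h^{-1/2}$.
\end{abstract}

\section{Introduction}
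\label{s:intro}

A viscous fluid that flows over and through a porous medium is commonly modelled
by the Stokes and Darcy equations, joined by the Beavers--Joseph--Saffman law
\cite{BJ,Saffman}. Finite element methods for this model include mixed methods
with an interface multiplier \cite{LSY} and $H(\mathrm{div})$-conforming
discontinuous Galerkin methods \cite{KR}. We consider the strongly conservative
hybridizable discontinuous Galerkin (HDG) method of Cesmelioglu, Rhebergen, and
Wells \cite{CRW}. As in other HDG methods \cite{CGL}, the cell unknowns can be
eliminated locally, so that the system to be preconditioned involves face
unknowns only.

Most robust Stokes--Darcy solvers are derived by operator preconditioning
\cite{MW}. Those of \cite{Boon,BKKM,HKM,HKMW} contain a fractional operator on
the interface. In particular, Boon, Koch, Kuchta, and Mardal \cite{BKKM} show for
the primal formulation with constant scalar permeability that it suffices to add
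an $H^{-1/2}$ interface norm to the Darcy energy. Boon, Hu, and Wang \cite{BHW}
dispense with fractional operators by building flux continuity into the velocity
space, and Chao and Li \cite{CL} propose a block preconditioner for the
Marker-and-Cell scheme. These works are not concerned with static condensation or
with growing polynomial degree. For the condensed HDG Stokes system, mesh
independent bounds were proved by Rhebergen and Wells \cite{RW}, and a general
framework for condensed systems is given in \cite{HLR}.

The closest work to ours is that of Henr\'iquez, Kuchta, Lee, and Rhebergen
\cite{HKLR}, who precondition the condensed form of the method of \cite{CRW}.
Their analysis takes a constant scalar permeability $\kappa$ and assumes that the
slip coefficient satisfies
\begin{equation}
\label{eq:old}
\alpha\le c_\alpha\kappa^{1/2}.
\end{equation}
For fixed $\alpha$ this excludes small permeabilities. Moreover, their stability
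constant depends on $\alpha$, and their main estimate \cite[Theorem 2]{HKLR}
grows with the penalty parameter, and hence with the degree $k$.

In this work we remove these restrictions for the same discretization. Our main
result, Theorem~\ref{thm:main}, gives a block-diagonal preconditioner whose
condition number is bounded independently of $h$, $k$, and the constant
viscosity, for all permeability and slip tensor fields. These fields may be
anisotropic, may jump inside cells, and need not be related to each other. The
bound depends only on the geometry of the Stokes region, on the shape regularity
of the meshes used there, and on the constant $\eta_0$ in the penalty
$\eta_0k^2$. The construction has two steps:
\begin{enumerate}
\item We characterize the pressure Schur complement of the condensed system,
uniformly in $k$. The resulting norm combines the Stokes blocks of \cite{RW} with
a discrete counterpart of the interface norm of \cite{BKKM}. The main tool is a
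polynomial lifting of normal traces with constant divergence.
\item We replace the nonlocal interface norm by one that involves only the Stokes
cells touching the interface and a piecewise linear space. The main tool is a
cut-off operator that preserves the polynomial degree.
\end{enumerate}
The second step is an auxiliary space argument in the sense of \cite{Xu}. It
leads to a Darcy block that is the Schur complement of a sparse positive definite
matrix; a trace norm is treated in a similar spirit in \cite{BDGK}. On uniform
bisection meshes the number of added unknowns is proportional to the number of
interface unknowns. We then prove two lower bounds. The preconditioner of
\cite{HKLR} degenerates when $\alpha\kappa^{-1/2}\to\infty$, and no choice of
local weights can make a preconditioner of that sparsity robust for all
anisotropic permeabilities (Theorem~\ref{thm:lower}). As in the theory of
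\cite{HKLR}, the blocks are inverted exactly; we do not construct solvers of
optimal cost for them.

Sections~\ref{s:model} and~\ref{s:hdg} describe the model and its
discretization. Uniform well-posedness of the condensed system is proved in
Section~\ref{s:wp}, and the preconditioner is defined and analyzed in
Section~\ref{s:prec}. The lower bounds are given in Section~\ref{s:ex}, and
Section~\ref{s:concl} concludes. The appendices contain the lifting and three
auxiliary estimates.

\section{The coupled Stokes--Darcy problem}
\label{s:model}

Let $\Omega\subset\mathbb{R}^{\dim}$, $\dim=2,3$, be a bounded polytopal domain,
split into a Stokes region $\Omega^s$ and a Darcy region $\Omega^d$. Write
$\Gamma^j:=\partial\Omega\cap\partial\Omega^j$ for $j=s,d$, and
$\Gamma^I:=\partial\Omega^s\cap\partial\Omega^d$. We assume that $\Omega^s$ is a
connected Lipschitz polytope and that $\Gamma^s$ has positive measure. The
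velocity $u$ and the pressure $p$ satisfy
\begin{align*}
-\nabla\cdot2\mu\varepsilon(u)+\nabla p&=f^s, & \nabla\cdot u&=0
&&\text{in }\Omega^s, & u&=0&&\text{on }\Gamma^s,\\
\mu\kappa^{-1}u+\nabla p&=0, & -\nabla\cdot u&=f^d
&&\text{in }\Omega^d, & u\cdot n&=0&&\text{on }\Gamma^d,
\end{align*}
where $\varepsilon$ is the symmetric gradient and $f^d$ has zero mean. On
$\Gamma^I$, with $n$ pointing out of $\Omega^s$ and $v^t:=v-(v\cdot n)n$, we
require
\[
u^s\cdot n=u^d\cdot n,\qquad
p^s-2\mu\varepsilon(u^s)n\cdot n=p^d,\qquad
-2\mu(\varepsilon(u^s)n)^t=\mu\beta(u^s)^t .
\]
The viscosity $\mu>0$ is constant. The permeability $\kappa$ is any measurable
field of symmetric positive definite matrices for which $\kappa^{-1}$ is
integrable. The slip tensor $\beta$ is any integrable field of symmetric positive
semidefinite maps of the tangent space. No bound on $\kappa$ or $\beta$ enters
our estimates. The model of \cite{HKLR} is the case of a constant scalar $\kappa$
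and $\beta=\alpha\kappa^{-1/2}$.

\section{The hybridizable discontinuous Galerkin discretization}
\label{s:hdg}

Let $\Th=\Th^s\cup\Th^d$ be a conforming simplicial mesh that resolves
$\Omega^s$, $\Omega^d$, and the interface. We regard $\Gamma^I$ as the union of
the closed interface faces $F\in\mathcal{F}_h^I$. The Stokes mesh $\Th^s$ is
shape regular. Of the Darcy mesh we assume only that each face-connected
component has a face on $\Gamma^I$. The diameter of a cell $K$ is $h_K$, and on
$\partial K$ the normal $n$ points out of $K$. We write $(\cdot,\cdot)_{\Th^j}$
and $\langle\cdot,\cdot\rangle_{\partial\Th^j}$ for sums of $L^2$ products over
cells and cell boundaries. For a symmetric bilinear form we abbreviate
$a(v):=a(v,v)$, and we identify symmetric matrices with their forms.

Let $k\ge1$. On each cell the velocity lies in $[\PP_k(K)]^{\dim}$ and the
pressure in $\PP_{k-1}(K)$. The space $\bar V_h$ consists of the vector fields of
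degree $k$ on each face of $\Th^s$ that vanish on $\Gamma^s$. The space
$\bar Q_h^j$ consists of the functions of degree $k$ on each face of $\Th^j$. We
set $\bar Q_h:=\bar Q_h^s\times\bar Q_h^d$ and $\one:=(1,1)\in\bar Q_h$. No mean
value is imposed on the pressure, which is therefore determined up to a constant.

For $\bv=(v,\bar v)$ and $\boldsymbol q=(q,\bar q^s,\bar q^d)$, the method of
\cite{CRW} reads
\begin{equation}
\label{eq:hdg}
d_h^s(\boldsymbol u,\bv)+\mu(\kappa^{-1}u,v)_{\Th^d}+d_h^I(\bar u,\bar v)
+b_h(\boldsymbol p,\bv)+b_h(\boldsymbol q,\boldsymbol u)
=(f^s,v)_{\Th^s}+(f^d,q)_{\Th^d}\quad\forall(\bv,\boldsymbol q),
\end{equation}
where $d_h^s:=\sum_{K\in\Th^s}d_K$ and
\begin{align*}
d_K(\boldsymbol u,\bv)&:=2\mu\big[(\varepsilon(u),\varepsilon(v))_K
+\eta h_K^{-1}\langle u-\bar u,v-\bar v\rangle_{\partial K}
-\langle\varepsilon(u)n,v-\bar v\rangle_{\partial K}
-\langle\varepsilon(v)n,u-\bar u\rangle_{\partial K}\big],\\
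d_h^I(\bar u,\bar v)&:=\mu\langle\beta\bar u^t,\bar v^t\rangle_{\Gamma^I},\\
b_h(\boldsymbol q,\bv)&:=-(q,\nabla\cdot v)_{\Th}
+\langle\bar q^s,(v-\bar v)\cdot n\rangle_{\partial\Th^s}
+\langle\bar q^d,v\cdot n\rangle_{\partial\Th^d}
+\langle\bar q^d,\bar v\cdot n\rangle_{\Gamma^I}.
\end{align*}
This is the form $b_h$ used in \cite{HKLR}, because
$\langle\bar q^s,\bar v\cdot n\rangle_{\partial\Th^s}
=\langle\bar q^s,\bar v\cdot n\rangle_{\Gamma^I}$.

By \cite{WH} there is a constant $c_{\rm tr}$, depending only on shape
regularity, such that
$\|\phi\|_{\partial K}^2\le c_{\rm tr}k^2h_K^{-1}\|\phi\|_K^2$ for
$\phi\in\PP_{k-1}(K)$ and $K\in\Th^s$. We make the usual choice
\begin{equation}
\label{eq:eta}
\eta=\eta_0k^2,\qquad \eta_0>\max(1,c_{\rm tr}).
\end{equation}
We call a constant \emph{uniform} if it depends only on $\Omega^s$, $\Gamma^s$,
$\eta_0$, and the shape regularity of $\Th^s$ and of the auxiliary mesh of
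Section~\ref{ss:prec}. The symbols $\lesssim$ and $\simeq$ hide uniform
constants. The Cauchy--Schwarz inequality and \eqref{eq:eta} give
\begin{equation}
\label{eq:coer}
d_K(\bv)\simeq\mu\big(\|\varepsilon(v)\|_K^2
+k^2h_K^{-1}\|v-\bar v\|_{\partial K}^2\big).
\end{equation}

We next eliminate the cell unknowns. Define
\[
V^0(K):=\{v\in[\PP_k(K)]^{\dim}:\nabla\cdot v=0\},\qquad
V^1(K):=\{v\in[\PP_k(K)]^{\dim}:\nabla\cdot v\in\PP_0(K)\}.
\]
For $K\in\Th^s$ let $l\bar v\in V^0(K)$ minimize $v\mapsto d_K((v,\bar v))$, so
that
\begin{equation}
\label{eq:orth}
d_K((l\bar v+z,\bar v))=d_K((l\bar v,\bar v))+d_K((z,0))\qquad\forall z\in V^0(K).
\end{equation}
The divergence maps $[\PP_k(K)]^{\dim}$ onto $\PP_{k-1}(K)$, so the cell problems
in \eqref{eq:hdg} are uniquely solvable. For zero sources, the cell velocity is
the minimizer over $V^0(K)$ of
$d_K((u,\bar u))+2\langle\bar p^s,(u-\bar u)\cdot n\rangle_{\partial K}$ in a
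Stokes cell, and of
$\mu(\kappa^{-1}u,u)_K+2\langle\bar p^d,u\cdot n\rangle_{\partial K}$ in a Darcy
cell. Evaluating these minima with \eqref{eq:orth} gives the condensed matrix
\begin{equation}
\label{eq:SA}
S_A=\begin{bmatrix}\bar A&\bar B^T\\ \bar B&-\bar C\end{bmatrix}
\quad\text{on }\bar V_h\times\bar Q_h,\qquad \bar C=\diag(\bar C^s,\bar C^d),
\end{equation}
where $\bar B$ is the matrix of $\bar b$ and
\begin{align*}
\bar A(\bar v)&=d_h^s((l\bar v,\bar v))+d_h^I(\bar v),&
\bar b(\bar q,\bar v)&=\langle\bar q^s,(l\bar v-\bar v)\cdot n\rangle_{\partial\Th^s}
+\langle\bar q^d,\bar v\cdot n\rangle_{\Gamma^I},\\
\bar C^s(\bar q^s)&=\sum_{K\in\Th^s}\sup_{z\in V^0(K)}
\frac{\langle\bar q^s,z\cdot n\rangle_{\partial K}^2}{d_K((z,0))},&
\bar C^d(\bar q^d)&=\sum_{K\in\Th^d}\sup_{z\in V^0(K)}
\frac{\langle\bar q^d,z\cdot n\rangle_{\partial K}^2}{\mu(\kappa^{-1}z,z)_K}.
\end{align*}
Suprema of quotients are always taken over nonzero elements. Note that
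$\bar B^T\one=0$ and $\bar C\one=0$.

\section{Uniform well-posedness}
\label{s:wp}

We analyze the condensed system directly. The task is to identify, up to uniform
constants, its pressure Schur complement
\[
\Sigma:=\bar C+\bar B\bar A^{-1}\bar B^T .
\]
Section~\ref{ss:norms} introduces the candidate norm, and
Sections~\ref{ss:bound} and~\ref{ss:stab} prove the upper and lower bounds.

\subsection{Weighted inner products}
\label{ss:norms}

For $i=0,1$ let $\bV^i$ be the space of pairs $\bv=(v,\bar v)$ with
$\bar v\in\bar V_h$ and $v|_K\in V^i(K)$ for all $K\in\Th^s$. We set
\[
\tnorm{\bv}^2:=d_h^s(\bv)+d_h^I(\bar v).
\]
If $\tnorm{\bv}=0$, then by \eqref{eq:coer} $v$ is a single rigid motion with
trace $\bar v$, and it vanishes on $\Gamma^s$. Hence $\tnorm{\cdot}$ is a norm
and $\bar A$ is positive definite. We also need the face energies
\[
\E_K(\bar v):=\min_{v\in V^1(K)}d_K((v,\bar v)),\qquad
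\E(\bar v):=\sum_{K\in\Th^s}\E_K(\bar v)+d_h^I(\bar v).
\]
Each $\E_K$ is a positive semidefinite quadratic form. The choices $v=0$ and
$v=w$ show that
\begin{equation}
\label{eq:EK}
\E_K(\bar v)\le2\mu\eta h_K^{-1}\|\bar v\|_{\partial K}^2,\qquad
\E_K(w)\le2\mu\|\nabla w\|_K^2\quad\text{if $w$ is affine on $K$}.
\end{equation}
For the pressures we define
\begin{equation}
\label{eq:MZ}
M(\bar q^s):=\frac1{2\mu\eta}\sum_{K\in\Th^s}h_K\|\bar q^s\|_{\partial K}^2,\qquad
Z(\bar q^d):=\sup_{\bar v\in\bar V_h}
\frac{\langle\bar q^d,\bar v\cdot n\rangle_{\Gamma^I}^2}{\E(\bar v)}
=\sup_{\bv\in\bV^1}
\frac{\langle\bar q^d,\bar v\cdot n\rangle_{\Gamma^I}^2}{\tnorm{\bv}^2},
\end{equation}
and
\[
\tnorm{\bar q}_q^2:=\bar C^d(\bar q^d)
+\min_{c\in\mathbb{R}}\big(M(\bar q^s-c)+Z(\bar q^d-c)\big).
\]
Here $M$ is the face mass matrix of \cite{HKLR,RW}, and $Z$ takes the place of
the $H^{-1/2}(\Gamma^I)$ norm. We also apply $M$ to functions $g$ that are
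double-valued on faces. For these, \eqref{eq:coer} gives
\begin{equation}
\label{eq:CS}
|\langle g,(v-\bar v)\cdot n\rangle_{\partial\Th^s}|\lesssim M(g)^{1/2}\tnorm{\bv}.
\end{equation}

By \eqref{eq:orth}, $\bV^0$ is the orthogonal sum of the space of pairs
$(l\bar v,\bar v)$ and the spaces $V^0(K)\times\{0\}$. Squared dual norms add
over an orthogonal sum, and so
\begin{equation}
\label{eq:Sigma}
\Sigma(\bar q)=\bar C^d(\bar q^d)+\mathcal N(\bar q)^2,\qquad
\mathcal N(\bar q):=\sup_{\bv\in\bV^0}\frac{\ell_{\bar q}(\bv)}{\tnorm{\bv}},
\end{equation}
where
$\ell_{\bar q}(\bv):=\langle\bar q^s,(v-\bar v)\cdot n\rangle_{\partial\Th^s}
+\langle\bar q^d,\bar v\cdot n\rangle_{\Gamma^I}$. The permeability occurs only
in $\bar C^d$, and this term is common to $\Sigma$ and $\tnorm{\cdot}_q^2$.

\subsection{Boundedness}
\label{ss:bound}

\begin{lemma}[Boundedness]
\label{lem:bound}
For all $\bar q\in\bar Q_h$ we have $\Sigma(\bar q)\lesssim\tnorm{\bar q}_q^2$.
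\end{lemma}

\begin{proof}
The functional $\ell_{\one}$ vanishes on $\bV^0$. Thus, for $c\in\mathbb{R}$ and
$\bv\in\bV^0\subset\bV^1$, \eqref{eq:MZ} and \eqref{eq:CS} give
\[
\ell_{\bar q}(\bv)=\ell_{\bar q-c\one}(\bv)
\lesssim\big(M(\bar q^s-c)+Z(\bar q^d-c)\big)^{1/2}\tnorm{\bv}.
\]
Minimize over $c$ and use \eqref{eq:Sigma}.
\end{proof}

\subsection{Stability and well-posedness}
\label{ss:stab}

Let $\mathcal R_k(\partial K)$ denote the functions of degree $k$ on each face of
$K$. The following lemma is proved in Appendix~\ref{ap:lift}.

\begin{lemma}[Lifting]
\label{lem:lift}
Let $K$ be a simplex and $k\ge1$. For each $g\in\mathcal R_k(\partial K)$ there
is a $v\in V^1(K)$ with $v\cdot n=g$ on $\partial K$ and
\[
\|\nabla v\|_K^2+k^2h_K^{-1}\|v\|_{\partial K}^2\le Ck^2h_K^{-1}\|g\|_{\partial K}^2,
\]
where $C$ depends only on the shape regularity of $K$.
\end{lemma}

Degree-uniform stability for the full cell pressure space was proved for
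$H(\mathrm{div})$-conforming elements on triangles by Lederer and Sch\"oberl
\cite{LS}. We do not need a result of that kind. After condensation,
Lemma~\ref{lem:lift} and stability for piecewise constant pressures
(Lemma~\ref{lem:P0} in Appendix~\ref{ap:aux}) are enough.

\begin{lemma}[Stability]
\label{lem:stab}
For all $\bar q\in\bar Q_h$ we have $\tnorm{\bar q}_q^2\lesssim\Sigma(\bar q)$.
\end{lemma}

\begin{proof}
Write $\mathcal N:=\mathcal N(\bar q)$. Extend $\ell_{\bar q}|_{\bV^0}$ to a
functional $\tilde\ell$ on $\bV^1$ with the same norm $\mathcal N$. The
difference $\ell_{\bar q}-\tilde\ell$ vanishes on $\bV^0$, which is the kernel of
the cellwise divergence in $\bV^1$. It therefore equals
$(r,\nabla\cdot v)_{\Th^s}=\langle r,v\cdot n\rangle_{\partial\Th^s}$ for some
piecewise constant $r$. Let $c$ be the mean of $r$ over $\Omega^s$. Since
$\langle c,\bar v\cdot n\rangle_{\partial\Th^s}
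=\langle c,\bar v\cdot n\rangle_{\Gamma^I}$, we have for all $\bv\in\bV^1$
\begin{equation}
\label{eq:ltilde}
\tilde\ell(\bv)=\langle\bar q^s-r,(v-\bar v)\cdot n\rangle_{\partial\Th^s}
-\langle r-c,\bar v\cdot n\rangle_{\partial\Th^s}
+\langle\bar q^d-c,\bar v\cdot n\rangle_{\Gamma^I}.
\end{equation}
We control the three terms in turn.

First take $\bar v=0$ and let $v|_K$ be the lifting of
$(2\mu\eta)^{-1}h_K(\bar q^s-r)|_{\partial K}$ from Lemma~\ref{lem:lift}. Then
$\tilde\ell(\bv)=M(\bar q^s-r)$, while $\tnorm{\bv}^2\lesssim M(\bar q^s-r)$ by
\eqref{eq:coer}. Hence
\begin{equation}
\label{eq:step1}
M(\bar q^s-r)\lesssim\mathcal N^2 .
\end{equation}
By \eqref{eq:CS}, the first term of \eqref{eq:ltilde} is then bounded by a
uniform multiple of $\mathcal N\tnorm{\bv}$ for every $\bv\in\bV^1$.

Next, Lemma~\ref{lem:P0} provides $\bv\in\bV^1$ with $\bar v=0$ on $\Gamma^I$,
$\int_{\partial K}\bar v\cdot n=\int_K(r-c)$ for all $K\in\Th^s$, and
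$\tnorm{\bv}^2\lesssim\mu\|r-c\|_{\Omega^s}^2$. For this choice the second term
of \eqref{eq:ltilde} is $-\|r-c\|_{\Omega^s}^2$ and the third is zero. Therefore
\begin{equation}
\label{eq:step2}
M(r-c)\lesssim\mu^{-1}\|r-c\|_{\Omega^s}^2\lesssim\mathcal N^2,
\end{equation}
where the first inequality holds because $r-c$ is piecewise constant and
$\eta\ge1$.

Finally, for every $\bv\in\bV^1$, \eqref{eq:coer}, \eqref{eq:CS}, and
\eqref{eq:step2} yield
\[
|\langle r-c,\bar v\cdot n\rangle_{\partial\Th^s}|
\le|(r-c,\nabla\cdot v)_{\Th^s}|
+|\langle r-c,(v-\bar v)\cdot n\rangle_{\partial\Th^s}|
\lesssim\mathcal N\tnorm{\bv}.
\]
The third term of \eqref{eq:ltilde} must then satisfy the same bound, which means
that $Z(\bar q^d-c)\lesssim\mathcal N^2$. Moreover,
$M(\bar q^s-c)\lesssim\mathcal N^2$ by \eqref{eq:step1} and \eqref{eq:step2}. The
claim follows from \eqref{eq:Sigma}.
\end{proof}

\begin{theorem}[Uniform well-posedness]
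\label{thm:wp}
Under the assumptions of Sections~\ref{s:model} and~\ref{s:hdg},
$\Sigma(\bar q)\simeq\tnorm{\bar q}_q^2$ on $\bar Q_h$. The kernel of $S_A$ is
spanned by $(0,\one)$. Modulo this kernel, $S_A$ is bounded and inf-sup stable,
with uniform constants, in the norm $(\bar A(\bar v)+\tnorm{\bar q}_q^2)^{1/2}$.
\end{theorem}

\begin{proof}
The equivalence follows from Lemmas~\ref{lem:bound} and~\ref{lem:stab}.

We check that $\bar C^d+Z$ is positive definite. If $Z(\bar q^d)=0$, then testing
with $\bar v=\bar q^dn$ on $\Gamma^I$, extended by zero, shows that $\bar q^d=0$
on $\Gamma^I$. By Lemma~\ref{lem:lift}, the normal traces of $V^0(K)$ are all the
functions in $\mathcal R_k(\partial K)$ with zero mean. So
$\bar C^d(\bar q^d)=0$ forces $\bar q^d$ to be constant on each face-connected
component of $\Th^d$. Each component has a face on $\Gamma^I$, so the two
conditions together give $\bar q^d=0$. It follows that $\tnorm{\cdot}_q$ vanishes
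only on multiples of $\one$.

Boundedness holds because $\bar C\le\Sigma$ and
$\bar b(\bar q,\bar v)^2\le\Sigma(\bar q)\bar A(\bar v)$. For stability we argue
as in \cite[Theorem 3.1]{BKKM}. Given $(\bar u,\bar p)$, put
$\bar z:=\bar A^{-1}\bar B^T\bar p$, so that
$\Sigma(\bar p)=\bar A(\bar z)+\bar C(\bar p)$. Testing $S_A(\bar u,\bar p)$ with
$(\bar u+\bar z,-\bar p)$ gives
\[
\bar A(\bar u)+\bar A(\bar u,\bar z)+\bar A(\bar z)+\bar C(\bar p)
\ge\tfrac12\big(\bar A(\bar u)+\Sigma(\bar p)\big),
\]
and $\bar A(\bar u+\bar z)+\Sigma(\bar p)\le3(\bar A(\bar u)+\Sigma(\bar p))$.
\end{proof}

\section{Preconditioning}
\label{s:prec}

Theorem~\ref{thm:wp} suggests the preconditioner $\diag(\bar A,M,\bar C^d+Z)$.
However, evaluating $Z$ requires a solve of degree $k$ on the whole Stokes mesh.
In this section we replace $Z$ by a smaller operator with a sparse
representation. Section~\ref{ss:frame} recalls the eigenvalue estimate that we
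use, and Section~\ref{ss:prec} defines the preconditioner. Robustness is proved
in Sections~\ref{ss:cut} and~\ref{ss:robust}, and the sparse form is derived in
Section~\ref{ss:sparse}.

\subsection{Block preconditioning framework}
\label{ss:frame}

For symmetric positive definite $P$, we write $\cond(P^{-1}S_A)$ for the ratio of
the largest to the smallest modulus of the nonzero eigenvalues of $P^{-1}S_A$.
Estimates of the following kind go back to Silvester and Wathen \cite{SW}. We
include a proof that accounts for the constant pressure.

\begin{lemma}
\label{lem:eig}
Let $\widehat\Sigma$ be symmetric positive definite on $\bar Q_h$, and suppose
that for some $\gamma_0,\gamma_1>0$,
\[
\gamma_0\min_{c\in\mathbb{R}}\widehat\Sigma(\bar q-c\one)\le\Sigma(\bar q)
\le\gamma_1\widehat\Sigma(\bar q)\qquad\forall\bar q\in\bar Q_h .
\]
Then the nonzero eigenvalues of $\diag(\bar A,\widehat\Sigma)^{-1}S_A$ lie in
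\[
\big[-\gamma_1,-\tfrac12(\sqrt{1+4\gamma_0}-1)\big]\cup\big[1,1+\sqrt{\gamma_1}\big].
\]
\end{lemma}

\begin{proof}
Let $(\bar u,\bar p)$ be an eigenvector with eigenvalue $\lambda\notin\{0,1\}$.
The first block row gives $\bar u=(\lambda-1)^{-1}\bar A^{-1}\bar B^T\bar p$, so
we may assume $\widehat\Sigma(\bar p)=1$. Testing the second row with $\one$
gives $\widehat\Sigma(\bar p,\one)=0$, and hence
$\gamma_0\le\Sigma(\bar p)\le\gamma_1$. Testing it with $\bar p$ gives
\[
(\lambda-1)(\lambda+\sigma)=\tau,\qquad
\sigma:=\bar C(\bar p)\ge0,\quad\tau:=\Sigma(\bar p)-\sigma\ge0 .
\]
If $\lambda>0$, then $\lambda>1$ and $(\lambda-1)^2\le\tau\le\gamma_1$. If
$\lambda=-s<0$, then $(s+1)(s-\sigma)=\tau$. This implies
$s\le\sigma+\tau\le\gamma_1$ and $s(s+1)\ge\sigma+\tau\ge\gamma_0$.
\end{proof}

\subsection{The preconditioner}
\label{ss:prec}

Let $\mathcal L\subset\Th^s$ be the layer of cells with a vertex on $\Gamma^I$.
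Let $\mathcal T^a$ be any conforming shape-regular mesh of $\Omega^s$ that
contains the cells of $\mathcal L$. The choice $\mathcal T^a=\Th^s$ is always
possible, but $\mathcal T^a$ may be much coarser away from the interface. Define
\begin{align*}
\bar V_{\mathcal L}&:=\{\bar y\in\bar V_h:\ \bar y=0
\text{ on every face that has no vertex on }\Gamma^I\},\\
W&:=\{w\in[C(\overline{\Omega^s})]^{\dim}:\ w\text{ is affine on each }
T\in\mathcal T^a,\ w=0\text{ on }\Gamma^s\}.
\end{align*}
On $\bar V_{\mathcal L}\times W$ we introduce the positive definite forms
\begin{align}
D((\bar y,w))&:=\mu\sum_{K\in\mathcal L}h_K^{-1}\|\bar y\|_{\partial K}^2
+\frac{\mu}{(\operatorname{diam}\Omega^s)^2}
\sum_{T\in\mathcal T^a}|T|\sum_{x\text{ vertex of }T}|w(x)|^2,\notag\\
\widetilde\E((\bar y,w))&:=D((\bar y,w))+\sum_{K\in\mathcal L}\E_K(\bar y)
+\mu\|\nabla w\|_{\Omega^s}^2+d_h^I(\bar y+w),
\label{eq:Etilde}
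\end{align}
and we set
\[
\widetilde Z(\bar q^d):=\sup_{(\bar y,w)\in\bar V_{\mathcal L}\times W}
\frac{\langle\bar q^d,(\bar y+w)\cdot n\rangle_{\Gamma^I}^2}{\widetilde\E((\bar y,w))}.
\]
The slip term in \eqref{eq:Etilde} acts on the sum $\bar y+w$ and is never split
between its two parts. For this reason no assumption on $\beta$ is needed. The
preconditioner is
\begin{equation}
\label{eq:P}
P:=\begin{bmatrix}\bar A&0&0\\0&M&0\\0&0&\bar C^d+\widetilde Z\end{bmatrix}.
\end{equation}

\subsection{An auxiliary cut-off operator}
\label{ss:cut}

To compare $\widetilde Z$ with $Z$ we must cut a face velocity off outside
$\mathcal L$ without raising its degree. Degree-uniform local decompositions of
conforming spaces are constructed in \cite{FW,SMPZ}. Here the cut-off must also
respect the penalty and the divergence constraint in $\E_K$, and we use an
explicit first-order operator.

Let $\chi$ be the continuous piecewise affine function on $\Th^s$ that equals $1$
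at the vertices on $\Gamma^I$ and $0$ at all other vertices. Let $T$ be a cell or
a face of $\Th^s$, with vertices $x_i$ and barycentric coordinates $\lambda_i$,
and write $\chi_i:=\chi(x_i)$. On $T$ we define
\begin{equation}
\label{eq:Theta}
X(x):=\sum_i\chi_i\lambda_i(x)(x_i-x)
=\sum_{i<j}(\chi_i-\chi_j)\lambda_i\lambda_j(x_i-x_j),\qquad
\Theta\phi:=\chi\phi+k^{-1}X\cdot\nabla\phi .
\end{equation}
On vector fields, $\Theta$ acts componentwise.

\begin{lemma}
\label{lem:cut}
The operator $\Theta$ maps $\PP_k(T)$ into itself, with
$\|\Theta\phi\|_T\le3\|\phi\|_T$, and it commutes with restriction from a cell to
a face. It is the identity on interface faces and is zero on faces with no vertex
on $\Gamma^I$. Furthermore,
\begin{equation}
\label{eq:cut}
\E_K(\Theta\bar v)\lesssim\E_K(\bar v)+\mu h_K^{-1}\|\bar v\|_{\partial K}^2
\qquad\forall K\in\Th^s,\ \bar v\in[\mathcal R_k(\partial K)]^{\dim}.
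\end{equation}
\end{lemma}

\begin{proof}
By the second expression for $X$, the field of a cell restricts on a face to the
field of that face, which is tangential. This gives the commuting property. The
field vanishes on a face on which $\chi$ is constant, which gives the statements
about the two kinds of faces.

We have $X=Y-\chi x$, where $Y:=\sum_i\chi_i\lambda_ix_i$ is affine. Thus
$\Theta\phi=\chi(\phi-k^{-1}x\cdot\nabla\phi)+k^{-1}Y\cdot\nabla\phi$ on a cell.
By Euler's identity, $\phi-k^{-1}x\cdot\nabla\phi$ has degree at most $k-1$, and
so $\Theta\phi\in\PP_k$. The same holds on faces by restriction.

Let $m\le3$ be the dimension of $T$ and $\partial_{ij}:=(x_i-x_j)\cdot\nabla$.
The Legendre operator $-\sum_{i<j}\partial_{ij}(\lambda_i\lambda_j\partial_{ij})$
is $L^2$-symmetric on $\PP_k(T)$ with eigenvalues $r(r+m)$, $0\le r\le k$; see
\cite{BS}. Hence
\[
\sum_{i<j}\int_T\lambda_i\lambda_j(\partial_{ij}\phi)^2\le k(k+m)\|\phi\|_T^2 .
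\]
Since $|\chi_i-\chi_j|\le1$ and $\sum_{i<j}\lambda_i\lambda_j\le\frac12$, the
Cauchy--Schwarz inequality gives $\|X\cdot\nabla\phi\|_T^2\le2k^2\|\phi\|_T^2$.
This proves the $L^2$ bound.

To prove \eqref{eq:cut}, let $v\in V^1(K)$ attain $\E_K(\bar v)$, and put
$H^2:=\mu^{-1}\E_K(\bar v)+h_K^{-1}\|\bar v\|_{\partial K}^2$. By \eqref{eq:coer}
and the local Korn inequality \eqref{eq:korn2},
\[
\|\nabla v\|_K+h_K^{-1}\|v\|_K+kh_K^{-1/2}\|v-\bar v\|_{\partial K}\lesssim H .
\]
We have $|\nabla\chi|\lesssim h_K^{-1}$, $|\nabla X|\lesssim1$, and
$\partial_a\Theta v=\Theta\partial_av+(\partial_a\chi)v
+k^{-1}\partial_aX\cdot\nabla v$. The $L^2$ bounds on $K$ and on its faces then
give
\begin{equation}
\label{eq:cut1}
\|\nabla\Theta v\|_K+kh_K^{-1/2}\|\Theta v-\Theta\bar v\|_{\partial K}\lesssim H .
\end{equation}
It remains to restore the constraint. Because $\nabla\cdot v$ is constant,
$\nabla\cdot\Theta v=f_1+f_2$ with
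\[
f_1:=\chi\,\nabla\cdot v+\nabla\chi\cdot v,\qquad
f_2:=k^{-1}\sum_{a,b}\partial_aX_b\,\partial_bv_a .
\]
These satisfy $h_K\|\nabla f_1\|_K+k\|f_2\|_K\lesssim H$. Lemma~\ref{lem:div}
therefore provides $z\in[\PP_k(K)]^{\dim}$ with $\Theta v-z\in V^1(K)$ and
$\|\nabla z\|_K+kh_K^{-1/2}\|z\|_{\partial K}\lesssim H$. By \eqref{eq:coer} and
\eqref{eq:cut1},
$\E_K(\Theta\bar v)\le d_K((\Theta v-z,\Theta\bar v))\lesssim\mu H^2$.
\end{proof}

\subsection{Parameter-robustness of the preconditioner}
\label{ss:robust}

\begin{lemma}
\label{lem:Z}
For all $\bar q^d\in\bar Q_h^d$ we have
$\widetilde Z(\bar q^d)\simeq Z(\bar q^d)$.
\end{lemma}

\begin{proof}
It suffices to pass between $\bar V_h$ and $\bar V_{\mathcal L}\times W$ in both
directions, keeping the values on $\Gamma^I$ and increasing the energy by at most
a uniform factor. The slip term is then unchanged.

Let $(\bar y,w)\in\bar V_{\mathcal L}\times W$. Since
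$\mathcal L\subset\mathcal T^a$ and $w=0$ on $\Gamma^s$, the trace of $w$ is
affine on each boundary face of $\Th^s$. The Scott--Zhang interpolant $w_h$ of
$w$ on $\Th^s$ therefore equals $w$ on $\partial\Omega^s$. The function
$\bar v:=\bar y+w_h\in\bar V_h$ equals $\bar y+w$ on $\Gamma^I$. Since $\bar y=0$
on $\partial K$ for $K\notin\mathcal L$, \eqref{eq:EK} and \eqref{eq:SZ} give
$\E(\bar v)\lesssim\widetilde\E((\bar y,w))$. Thus $\widetilde Z\lesssim Z$.

Conversely, let $\bar v\in\bar V_h$. Take $w_h$ from Lemma~\ref{lem:avg}, and let
$w\in W$ be its Scott--Zhang interpolant on $\mathcal T^a$. Using
$\mathcal L\subset\mathcal T^a$ and \eqref{eq:SZ}, we obtain
\begin{equation}
\label{eq:w}
\mu\|\nabla w\|_{\Omega^s}^2
+\mu\sum_{K\in\mathcal L}h_K^{-1}\|\bar v-w\|_{\partial K}^2\lesssim\E(\bar v).
\end{equation}
Set $\bar y:=\Theta(\bar v-w)$ on the faces of the cells in $\mathcal L$, and
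$\bar y:=0$ elsewhere. By Lemma~\ref{lem:cut}, $\bar y\in\bar V_{\mathcal L}$ and
$\bar y+w=\bar v$ on $\Gamma^I$. The same lemma and \eqref{eq:EK} show, for
$K\in\mathcal L$, that
\[
\E_K(\bar y)+\mu h_K^{-1}\|\bar y\|_{\partial K}^2
\lesssim\E_K(\bar v)+\mu\|\nabla w\|_K^2+\mu h_K^{-1}\|\bar v-w\|_{\partial K}^2 .
\]
The vertex sum in $D$ is equivalent to $\|w\|_{\Omega^s}^2$, which is bounded by
$\|\nabla w\|_{\Omega^s}^2$ through Friedrichs' inequality. Summing over
$\mathcal L$ and using \eqref{eq:w}, we find
$\widetilde\E((\bar y,w))\lesssim\E(\bar v)$. Thus $Z\lesssim\widetilde Z$.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let the assumptions of Sections~\ref{s:model} and~\ref{s:hdg} hold, and let $P$
be given by \eqref{eq:P}. Then $P$ is symmetric positive definite, $P^{-1}S_A$
has a simple zero eigenvalue with eigenvector $(0,\one)$, and all its other
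eigenvalues lie in
\[
[-C,-C^{-1}]\cup[1,C].
\]
The constant $C$ depends only on $\Omega^s$, $\Gamma^s$, $\eta_0$, and the shape
regularity of $\Th^s$ and $\mathcal T^a$. In particular,
$\cond(P^{-1}S_A)\le C^2$ for all mesh sizes, all $k\ge1$, all $\mu>0$, all
tensor fields $\kappa$ and $\beta$, and all admissible Darcy meshes.
\end{theorem}

\begin{proof}
Let $\widehat\Sigma:=\diag(M,\bar C^d+\widetilde Z)$. It is positive definite by
Lemma~\ref{lem:Z} and the proof of Theorem~\ref{thm:wp}. Since $\bar C^d$
vanishes on constants, Theorem~\ref{thm:wp} and Lemma~\ref{lem:Z} give
\[
\Sigma(\bar q)\simeq\tnorm{\bar q}_q^2
\simeq\min_{c\in\mathbb{R}}\widehat\Sigma(\bar q-c\one).
\]
The bounds follow from Lemma~\ref{lem:eig}, and the kernel was identified in
Theorem~\ref{thm:wp}.
\end{proof}

Consequently, for a consistent right-hand side, MINRES reduces the preconditioned
residual by a given factor in a uniformly bounded number of steps. By the
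min--max principle, the condition number remains bounded if the blocks of $P$ are
replaced by uniformly spectrally equivalent ones.

\subsection{A sparse form of the preconditioner}
\label{ss:sparse}

The block $\bar A$ is a submatrix of $S_A$, and $M$ is block diagonal. The third
block can be inverted without forming $\widetilde Z$. The matrix $D$ is block
diagonal, with one block per face and per vertex. The remaining terms in
\eqref{eq:Etilde} are assembled from positive semidefinite element matrices, one
for each member of $\mathcal L$, of $\mathcal T^a$, and of $\mathcal F_h^I$.
Stacking their square roots gives a matrix $G$ with $\widetilde\E=D+G^TG$. If
$B_I$ is the matrix of $\langle\bar q^d,(\bar y+w)\cdot n\rangle_{\Gamma^I}$,
then $\widetilde Z=B_I(D+G^TG)^{-1}B_I^T$. Let $N_I$ be the number of Darcy
pressure unknowns on $\Gamma^I$.

\begin{lemma}
\label{lem:sparse}
The solution of $(\bar C^d+\widetilde Z)\bar p^d=g$ is the first component of the
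solution of
\begin{equation}
\label{eq:sparse}
\begin{bmatrix}
\bar C^d+B_ID^{-1}B_I^T&-B_ID^{-1}G^T\\
-GD^{-1}B_I^T&I+GD^{-1}G^T
\end{bmatrix}
\begin{bmatrix}\bar p^d\\ \tau\end{bmatrix}
=\begin{bmatrix}g\\0\end{bmatrix}.
\end{equation}
This matrix is symmetric positive definite. When the unknowns are grouped by
faces and cells, each block row has a uniformly bounded number of nonzero blocks.
The length of $\tau$ is at most a uniform multiple of $N_I+\#\mathcal T^a$.
\end{lemma}

\begin{proof}
The lower right block is positive definite. By the Woodbury identity,
\[
D^{-1}-D^{-1}G^T(I+GD^{-1}G^T)^{-1}GD^{-1}=(D+G^TG)^{-1},
\]
so eliminating $\tau$ leaves the positive definite matrix
$\bar C^d+\widetilde Z$. The matrix $\bar C^d$ couples only faces of a common
cell. All other terms couple only interface faces and cells of $\mathcal T^a$
that share a vertex. Shape regularity bounds the number of such neighbours and
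also gives $\#\mathcal L\lesssim\#\mathcal F_h^I$. Finally, $G$ has
$O(k^{\dim-1})$ rows for each member of $\mathcal L$ and of $\mathcal F_h^I$, and
$O(1)$ rows for each member of $\mathcal T^a$.
\end{proof}

The number $\#\mathcal T^a$ does not depend on $k$. Suppose, in addition, that
$\Th^s$ results from $J$ uniform newest-vertex bisection steps applied to a fixed
initial mesh that resolves $\Gamma^I$ and satisfies the matching condition of
\cite{Stevenson}. Starting from that mesh, repeatedly mark and bisect the cells
of generation less than $J$ that touch $\Gamma^I$, restoring conformity each
time. The result is an admissible mesh $\mathcal T^a$. At most
$O(2^{j(\dim-1)/\dim})$ cells of generation $j$ touch $\Gamma^I$, so
$O(\#\mathcal F_h^I)$ cells are marked in total. The number of cells created is
bounded by a constant times the number marked \cite{Stevenson}. Hence $\tau$ has
length $O(N_I)$, with a constant that depends on the initial mesh.

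\section{Examples}
\label{s:ex}

We give two examples that explain why the Darcy block has to be changed. Both use
the following necessary conditions. Let $P_*=\diag(P_v,P_q)$ be any symmetric
positive definite matrix on $\bar V_h\times\bar Q_h$. Let $\lambda_-$ and
$\lambda_+$ be the smallest and largest moduli of the nonzero eigenvalues of
$P_*^{-1}S_A$.

\begin{lemma}
\label{lem:nec}
For $\bar v\in\bar V_h$, $\bar q\in\bar Q_h$, and $\rho\ge0$,
\begin{subequations}
\begin{align}
\bar b(\bar q,\bar v)^2&\le\lambda_+^2P_q(\bar q)P_v(\bar v),\label{eq:nec-a}\\
\lambda_-P_q(\bar q)&\le\Sigma(\bar q)&&\text{if }P_q(\bar q,\one)=0,\label{eq:nec-b}\\
\lambda_-P_v(\bar v)&\le\bar A(\bar v)+\rho
&&\text{if }\bar b(\bar p,\bar v)^2\le\rho\,\bar C(\bar p)\text{ for all }
\bar p\in\bar Q_h.\label{eq:nec-c}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
The first bound holds because $\lambda_+$ is the norm of $P_*^{-1}S_A$ in the
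$P_*$ inner product. If $y$ is $P_*$-orthogonal to $(0,\one)$, an eigenvector
expansion gives $x=(\bar u,\bar p)$ with $S_Ax=P_*y$ and
$|P_*(y,x)|\le\lambda_-^{-1}P_*(y)$.

For $y=(0,\bar q)$ we get $\Sigma\bar p=-P_q\bar q$, and so
$\Sigma(\bar p)\le\lambda_-^{-1}P_q(\bar q)$. Then \eqref{eq:nec-b} follows from
$P_q(\bar q)^2=\Sigma(\bar p,\bar q)^2\le\Sigma(\bar p)\Sigma(\bar q)$.

For $y=(\bar v,0)$ we get $\bar B\bar u=\bar C\bar p$, and so
$\bar A(\bar u)+\bar C(\bar p)\le\lambda_-^{-1}P_v(\bar v)$. Then
\eqref{eq:nec-c} follows from
\[
P_v(\bar v)^2=\big(\bar A(\bar u,\bar v)+\bar b(\bar p,\bar v)\big)^2
\le\big(\bar A(\bar u)+\bar C(\bar p)\big)\big(\bar A(\bar v)+\rho\big).\qedhere
\]
\end{proof}

\subsection{Small isotropic permeability}
\label{ss:small}

Let $\kappa$ be a constant scalar and $\beta=\alpha\kappa^{-1/2}$. Fix $k$,
$\eta$, and a mesh that has a Darcy face outside $\Gamma^I$. The preconditioner
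of \cite{HKLR} is $S_P=\diag(P_v,M,P_d)$ with
\begin{align*}
P_v(\bar v)&=2\mu\sum_{K\in\Th^s}\min_{v\in[\PP_k(K)]^{\dim}}
\big(\|\varepsilon(v)\|_K^2+\eta h_K^{-1}\|v-\bar v\|_{\partial K}^2\big)
+d_h^I(\bar v),\\
P_d(\bar q^d)&=\frac\kappa\mu\sum_{K\in\Th^d}\min_{q\in\PP_{k-1}(K)}
\big(\|\nabla q\|_K^2+\eta h_K^{-1}\|q-\bar q^d\|_{\partial K}^2\big)
+\frac{\kappa^{1/2}}{\alpha\mu}\|\bar q^d\|_{\Gamma^I}^2 .
\end{align*}
In this subsection, $c,C>0$ are independent of $\mu$, $\kappa$, and $\alpha$.

Let $\bar v=n$ on one interface face $F$ and $\bar v=0$ elsewhere. Then
$P_v(\bar v)\le C\mu$, $\bar b((0,1),\bar v)=|F|$, and
$P_d(1)=\kappa^{1/2}|\Gamma^I|/(\alpha\mu)$. By \eqref{eq:nec-a},
$\lambda_+^2\ge c\,\alpha\kappa^{-1/2}$. Next let $\bar q=(0,\bar q^d)\ne0$ be
supported on a Darcy face outside $\Gamma^I$. It is orthogonal to $\one$ in the
inner product of $S_P$. Both $\Sigma(\bar q)=\bar C^d(\bar q^d)$ and
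$P_d(\bar q^d)$ are fixed multiples of $\kappa/\mu$, so \eqref{eq:nec-b} gives
$\lambda_-\le C$. Therefore
\[
\cond(S_P^{-1}S_A)\ge c\,(\alpha\kappa^{-1/2})^{1/2}.
\]
A restriction of the form \eqref{eq:old} is thus necessary for that
preconditioner.

\subsection{Anisotropic permeability}
\label{ss:aniso}

Let $\Omega=(-1,2)^2$, $\Omega^d=(0,1)^2$, and
$\Omega^s=\Omega\setminus\overline{\Omega^d}$. Divide $\Omega$ into squares of
side $h=1/N$ and cut each square along a diagonal. Take $\mu=1$,
$\kappa=\diag(1,h^3)$, and any $\beta$. For an integer $R\ge1$, we say that a
matrix on the face unknowns has \emph{range} $R$ if it does not couple faces
whose distance exceeds $Rh$. Any matrix assembled from cell and face
contributions has range $1$, whatever its weights.

\begin{theorem}
\label{thm:lower}
In this setting there are $c,h_0>0$, depending only on $k$, $\eta$, and $R$, such
that for $h\le h_0$ every symmetric positive definite $P_*=\diag(P_v,P_q)$ of
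range $R$ satisfies
\[
\cond(P_*^{-1}S_A)\ge c\,h^{-1/2}.
\]
\end{theorem}

\begin{proof}
Here $C$ may depend on $k$, $\eta$, and $R$. We construct a pressure and a
velocity that are small in the norms of $P_*$ but strongly coupled.

\emph{The pressure.} For $0\le j<N$ let $\bar q_j^d$ equal $1$ on the
non-horizontal faces in the strip $[0,1]\times[jh,(j+1)h]$ and $0$ on all other
faces. Put $\bar q_j:=(0,\bar q_j^d)$. A cell $K$ of the strip has one horizontal
face $F$, and for $z\in V^0(K)$,
\[
\langle\bar q_j^d,z\cdot n\rangle_{\partial K}^2=\Big(\int_Fz_2\Big)^2
\le C\|z_2\|_K^2\le Ch^3(\kappa^{-1}z,z)_K .
\]
The strip has $2/h$ cells, so $\bar C^d(\bar q_j^d)\le Ch^2$.

Let $m:=R+2$ and $\bar e_i:=\bar q_{2im}-\bar q_{(2i+1)m}$, for $i\ge0$ with
$(2i+1)m<N$. On each vertical side of $\Omega^d$, the pairing
$\langle\bar e_i^d,\bar v\cdot n\rangle_{\Gamma^I}$ is a difference of integrals
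over two faces $F,F'$ that are shifted by $mh$. With $w_h$ from
Lemma~\ref{lem:avg} and an inverse inequality,
\[
\Big|\int_F\bar v-\int_{F'}\bar v\Big|
\le h^{1/2}\big(\|\bar v-w_h\|_F+\|\bar v-w_h\|_{F'}\big)
+mh^2\|\nabla w_h\|_{L^\infty(\Omega^s)}\le Ch\,\E(\bar v)^{1/2}.
\]
Thus $Z(\bar e_i^d)\le Ch^2$, and $\Sigma(\bar e_i)\le Ch^2$ by \eqref{eq:Sigma}.

The functions $\bar q_j$ with $j$ a multiple of $m$ are mutually
$P_q$-orthogonal, because $P_q$ has range $R$. For $i\ne i'$, some nontrivial
combination $a\bar e_i+a'\bar e_{i'}$ is $P_q$-orthogonal to $\one$. For this
combination, \eqref{eq:nec-b} gives
\[
\lambda_-\big(a^2P_q(\bar e_i)+a'^2P_q(\bar e_{i'})\big)\le Ch^2(a^2+a'^2).
\]
It follows that $\lambda_-P_q(\bar e_i)\le Ch^2$ for all $i$, with at most one
exception. Let $\mathcal J$ be the set of strip indices that occur in the
non-exceptional $\bar e_i$. It contains all but at most three of the multiples of
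$m$ in $[0,N)$. By orthogonality, for any signs $s_j=\pm1$,
\begin{equation}
\label{eq:low-q}
\lambda_-P_q(\bar q)\le Ch,\qquad\bar q:=\sum_{j\in\mathcal J}s_j\bar q_j .
\end{equation}

\emph{The velocity.} Fix $0\ne\phi\in C_c^\infty(0,1)$ and
$\zeta\in C_c^\infty(-1,2)$ with $\zeta=1$ on $[0,1]$. The field
$u:=(\zeta(x_1)\phi'(x_2),-\zeta'(x_1)\phi(x_2))$ is divergence free. Let
$\bar v\in\bar V_h$ be its facewise $L^2$ projection, and let $v$ be its
Brezzi--Douglas--Marini interpolant on $\Th^s$. Then $v|_K\in V^0(K)$,
$v\cdot n=\bar v\cdot n$ on $\partial K$, and $d_h^s((v,\bar v))\le C$. Also
$\bar v^t=0$ on $\Gamma^I$.

In $\Omega^d$ put $z:=((\pi\phi')(x_2),0)$, where $\pi$ is the $L^2$ projection
onto polynomials of degree $k$ on each interval $[jh,(j+1)h]$. This field is
divergence free in each cell, has continuous normal components, and satisfies
$z\cdot n=\bar v\cdot n$ on $\Gamma^I$. Hence
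\[
\bar b(\bar p,\bar v)=\langle\bar p^s,(l\bar v-v)\cdot n\rangle_{\partial\Th^s}
-\langle\bar p^d,z\cdot n\rangle_{\partial\Th^d}\qquad\forall\bar p\in\bar Q_h .
\]
Since $z_2=0$, the hypothesis of \eqref{eq:nec-c} holds with
$\rho=d_h^s((l\bar v-v,0))+\|z\|_{\Omega^d}^2$. By \eqref{eq:orth},
\[
\lambda_-P_v(\bar v)\le d_h^s((v,\bar v))+\|z\|_{\Omega^d}^2\le C .
\]
Now $\bar v=\bar v_L+\bar v_R$, where the two parts are supported in
$\{x_1\le0\}$ and $\{x_1\ge1\}$. For $Rh<1$ they are $P_v$-orthogonal, and so
\begin{equation}
\label{eq:low-v}
\lambda_-P_v(\bar v_L)\le C .
\end{equation}

\emph{The coupling.} Choose the signs $s_j$ so that
\[
\bar b(\bar q,\bar v_L)=\sum_{j\in\mathcal J}|\phi((j+1)h)-\phi(jh)|.
\]
As $h\to0$ this sum tends to $m^{-1}\int_0^1|\phi'|>0$, whichever three indices
are omitted. For small $h$, \eqref{eq:nec-a}, \eqref{eq:low-q}, and
\eqref{eq:low-v} therefore give $1\le Ch(\lambda_+/\lambda_-)^2$.
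\end{proof}

On the same example, the preconditioner \eqref{eq:P} has a bounded condition
number by Theorem~\ref{thm:main}.

\section{Conclusions}
\label{s:concl}

For constant viscosity, shape-regular meshes of the Stokes region, and the
penalty $\eta_0k^2$, the condensed HDG Stokes--Darcy system has a block-diagonal
preconditioner that is robust in the mesh size, the polynomial degree, the
viscosity, and arbitrary permeability and slip tensors. It is applied through
sparse positive definite solves and contains no fractional operator. Its Darcy
block carries auxiliary unknowns, and Theorem~\ref{thm:lower} shows that no
block-diagonal preconditioner of bounded range on the face unknowns alone is
equally robust. We have not addressed multilevel solvers for $\bar A$ and for
\eqref{eq:sparse} that are uniform in the same parameters, and we have not
measured the constants numerically.

\appendix

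\section{Proof of Lemma~\ref{lem:lift}}
\label{ap:lift}

We extend the data from each face by averaging affine pullbacks, as in the
polynomial extensions of \cite{BSuri,DGS}. Such an extension produces unwanted
flux through the other faces. We remove this flux for all faces at once by
solving an equation on $\partial K$.

By scaling and a Piola transformation, we may assume that $K$ is a regular
simplex of height one. Let $x_j$ be its vertices, $\lambda_j$ its barycentric
coordinates, and $F_j:=\{\lambda_j=0\}$ its faces. The outward normals are
$n_j=-\nabla\lambda_j$. If $x_c$ is the centroid, then $(\dim+1)(x-x_c)$ lifts
$g=1$. We may therefore assume that $g$ has zero mean.

\paragraph{Extension from the faces.}
For $t\in F_j$ let $\Phi_{j,t}(x):=x+\lambda_j(x)(t-x_j)$. This is the affine
projection of $K$ onto $F_j$ in the direction $t-x_j$. Let $\rho_j$ be the
multiple of $\prod_{i\ne j}\lambda_i$ with integral one over $F_j$. For
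$f\in\mathcal R_k(\partial K)$ define
\[
E_jf(x):=\int_{F_j}\rho_j(t)\,f|_{F_j}(\Phi_{j,t}(x))\,(t-x_j)\,dt,\qquad
Ef:=\sum_jE_jf .
\]
The function $f\circ\Phi_{j,t}$ has degree $k$ and is constant in the direction
$t-x_j$. Hence $Ef\in V^0(K)$. We have $(t-x_j)\cdot n_j=1$, and
$(t-x_j)\cdot n_i=-\lambda_i(t)$ for $i\ne j$. Thus $Ef\cdot n=f-Tf$, where
\[
Tf(x):=\sum_{j\ne i}\int_{F_j}\rho_j(t)\lambda_i(t)f(\Phi_{j,t}(x))\,dt,
\qquad x\in F_i .
\]
The operator $T$ maps $\mathcal R_k(\partial K)$ into itself. By symmetry,
$\int_{F_j}\rho_j\lambda_i=1/\dim$, so $T1=1$. For $t$ in the interior of $F_j$
and $i\ne j$, the map $\Phi_{j,t}$ sends $F_i$ onto the simplex spanned by $t$
and $F_i\cap F_j$, with Jacobian $\lambda_i(t)$. These simplices tile $F_j$.
Therefore $\int_{\partial K}Tf=\int_{\partial K}f$ for every integrable $f$.

\paragraph{Inversion of $I-T$.}
The substitution $y=\Phi_{j,t}(x)$ gives
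$Tf(x)=\int_{\partial K}\omega(x,y)f(y)\,dy$. Here, for $x\in F_i$ and $y\in F_j$
with $i\ne j$,
\[
\omega(x,y)=\lambda_j(x)^{1-\dim}\rho_j(t)\lambda_i(t)\qquad
\text{if }t:=x_j+\frac{y-x}{\lambda_j(x)}\in F_j,
\]
and $\omega=0$ in all other cases. By the preceding paragraph, $\omega\ge0$ has
integral one in each variable. Hence, for $f\in L^2(\partial K)$,
\[
\mathcal D(f):=\langle f-Tf,f\rangle_{\partial K}
=\frac12\iint\omega(x,y)(f(x)-f(y))^2\,dx\,dy\le2\|f\|_{\partial K}^2 .
\]
We claim that there is a $c_0>0$, depending only on $\dim$, such that
\begin{equation}
\label{eq:gap}
\mathcal D(f)\ge c_0\|f\|_{\partial K}^2\qquad
\text{for all }f\in L^2(\partial K)\text{ with zero mean}.
\end{equation}

Suppose first that $\mathcal D(f)=0$. Let $i\ne j$ and let $Y$ be a compact
subset of the interior of $F_j$. Then $\omega(x,y)>0$ for all $y\in Y$ and all
$x\in F_i$ close to $x_j$, because $t\to y$ uniformly as $x\to x_j$. So $f$ is
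almost everywhere equal to one and the same constant on $Y$ and on a
neighbourhood of $x_j$ in $F_i$. Since $Y$, $i$, and $j$ are arbitrary, $f$ is
constant on $\partial K$.

Next, for $y\in F_j$ let $\omega_0(x,y):=\omega(x,y)$ if $\lambda_j(x)\ge1/\dim$,
and $\omega_0(x,y):=0$ otherwise. This kernel is bounded. Each $x\in F_i$ has
$\lambda_j(x)\ge1/\dim$ for some $j\ne i$, and so
$a(x):=\int\omega_0(x,y)\,dy\ge1/\dim$. The operator
$T_0f(x):=a(x)^{-1}\int\omega_0(x,y)f(y)\,dy$ thus has a bounded kernel and is
compact on $L^2(\partial K)$. By Jensen's inequality,
\[
\|f-T_0f\|_{\partial K}^2\le2\dim\cdot\,\mathcal D(f).
\]
If \eqref{eq:gap} were false, there would be functions $f_\nu$ with zero mean and
unit norm such that $\mathcal D(f_\nu)\to0$. Along a subsequence, $T_0f_\nu$
converges in $L^2$, and then so does $f_\nu$. The limit has zero mean, unit norm,
and $\mathcal D=0$, which is a contradiction. This proves \eqref{eq:gap}.

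The operator $I-T$ maps the finite-dimensional space of zero-mean functions in
$\mathcal R_k(\partial K)$ into itself, and it is coercive there by
\eqref{eq:gap}. So there is an $f\in\mathcal R_k(\partial K)$ with $f-Tf=g$ and
$\|f\|_{\partial K}\le c_0^{-1}\|g\|_{\partial K}$. We set $v:=Ef$.

\paragraph{Bounds for the extension.}
On $F_j$ we have $|E_jf|\lesssim|f|$. For $i\ne j$, Minkowski's inequality and
the Jacobian found above give
\[
\|E_jf\|_{F_i}\lesssim\|f\|_{F_j}\int_{F_j}\rho_j\lambda_i^{-1/2}\,dt
\lesssim\|f\|_{F_j}.
\]
For a unit vector $\xi$,
\begin{equation}
\label{eq:dE}
\partial_\xi E_jf(x)=\int_{F_j}\rho_j(t)\,
\big(\theta(t)\cdot\nabla f(\Phi_{j,t}(x))\big)(t-x_j)\,dt,
\end{equation}
where $\theta(t):=\xi+(\xi\cdot\nabla\lambda_j)(t-x_j)$ is tangential to $F_j$.
On the slice $K_s:=K\cap\{\lambda_j=s\}$, the map $\Phi_{j,t}$ is a translation
into $F_j$. Markov's inequality $\|\nabla f\|_{F_j}\lesssim k^2\|f\|_{F_j}$, see
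\cite{Schwab}, therefore gives $\|\nabla E_jf\|_{K_s}\lesssim k^2\|f\|_{F_j}$.

On $K_s$ we also have
$\nabla f(\Phi_{j,t}(x))=s^{-1}\nabla_t[f(\Phi_{j,t}(x))]$. Since $\rho_j$
vanishes on $\partial F_j$, we can integrate by parts in \eqref{eq:dE} and obtain
$\|\nabla E_jf\|_{K_s}\lesssim s^{-1}\|f\|_{F_j}$. Combining the two bounds,
\[
\|\nabla E_jf\|_K^2\lesssim\|f\|_{F_j}^2\int_0^1\min(k^4,s^{-2})\,ds
\le2k^2\|f\|_{F_j}^2 .
\]
Summing over $j$ gives $\|v\|_{\partial K}\lesssim\|g\|_{\partial K}$ and
$\|\nabla v\|_K\lesssim k\|g\|_{\partial K}$. \qed

\section{Auxiliary results}
\label{ap:aux}

We recall two standard tools. First, for $K\in\Th^s$ and $v\in[H^1(K)]^{\dim}$
there is a rigid motion $r_K$ such that (see \cite{Brenner})
\begin{equation}
\label{eq:korn}
\|\nabla(v-r_K)\|_K+h_K^{-1}\|v-r_K\|_K+h_K^{-1/2}\|v-r_K\|_{\partial K}
\lesssim\|\varepsilon(v)\|_K .
\end{equation}
By equivalence of norms for affine functions, this implies
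\begin{equation}
\label{eq:korn2}
\|\nabla v\|_K+h_K^{-1}\|v\|_K\lesssim\|\varepsilon(v)\|_K+h_K^{-1/2}\|v\|_{\partial K}.
\end{equation}
Second, on a shape-regular mesh $\mathcal T$ of $\Omega^s$ that resolves
$\Gamma^s$, the piecewise affine Scott--Zhang interpolant $Iw$ of
$w\in[H^1(\Omega^s)]^{\dim}$ satisfies \cite{SZ}
\begin{equation}
\label{eq:SZ}
\|\nabla Iw\|_{\Omega^s}^2+\sum_{K\in\mathcal T}h_K^{-1}\|w-Iw\|_{\partial K}^2
\lesssim\|\nabla w\|_{\Omega^s}^2 .
\end{equation}
It can be chosen to preserve piecewise affine boundary values and to vanish on
$\Gamma^s$ whenever $w$ does.

\begin{lemma}
\label{lem:avg}
For each $\bar v\in\bar V_h$ there is a continuous piecewise affine field $w_h$
on $\Th^s$, vanishing on $\Gamma^s$, such that
\[
\|\nabla w_h\|_{\Omega^s}^2+\sum_{K\in\Th^s}h_K^{-1}\|\bar v-w_h\|_{\partial K}^2
\lesssim\mu^{-1}\E(\bar v).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:korn} to the minimizer in $\E_K(\bar v)$. By \eqref{eq:coer},
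$\sum_Kh_K^{-1}\|\bar v-r_K\|_{\partial K}^2\lesssim\mu^{-1}\E(\bar v)$. Let
$[r]$ be the jump of the piecewise affine field $(r_K)$ on interior faces, and
its trace on faces in $\Gamma^s$. Define $w_h$ by averaging the values of the
$r_K$ at each vertex, except that $w_h=0$ at the vertices of faces in $\Gamma^s$.
The averaging estimate of \cite{KP} states that
\[
\sum_K\big(\|\nabla(w_h-r_K)\|_K^2+h_K^{-1}\|w_h-r_K\|_{\partial K}^2\big)
\lesssim\sum_{F\not\subset\Gamma^I}h_F^{-1}\|[r]\|_F^2 ,
\]
where $h_F$ is the diameter of $F$. The right-hand side is bounded by a uniform
multiple of $\mu^{-1}\E(\bar v)$, because $\bar v$ is single-valued and vanishes
on $\Gamma^s$. Since $\varepsilon(r_K)=0$, Korn's inequality on $\Omega^s$
completes the proof.
\end{proof}

\begin{lemma}
\label{lem:div}
Let $K\in\Th^s$ and let $f=f_1+f_2\in\PP_{k-1}(K)$, with $f_1\in H^1(K)$ and
$f_2\in L^2(K)$. There is a $z\in[\PP_k(K)]^{\dim}$ such that $\nabla\cdot z-f$
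is constant and
\[
\|\nabla z\|_K+kh_K^{-1/2}\|z\|_{\partial K}
\lesssim h_K\|\nabla f_1\|_K+k^{1/2}\|f_2\|_K .
\]
\end{lemma}

\begin{proof}
By scaling and a Piola transformation, let $K$ be the reference simplex. After
subtracting constants, we may assume that $f_1$ and $f_2$ have zero mean. By
Poincar\'e's inequality it then suffices to bound the left-hand side by
$H:=\|f_1\|_{H^1(K)}+k^{1/2}\|f_2\|_K$. We use three known facts.
\begin{itemize}
\item[(a)] The Bogovski\u{\i} operator $\mathcal B$ is bounded from $L^2$ to
$H_0^1$ and from $H_0^1$ to $H_0^2$, and $\nabla\cdot\mathcal Bg=g$ if $g$ has
zero mean \cite[(3.13) and Corollary 3.4]{CM}.
\item[(b)] The regularized Poincar\'e operator $\mathcal P$ is bounded from
$H^{-1}$ to $L^2$ and from $L^2$ to $H^1$. It maps $\PP_{k-1}$ into
$[\PP_k]^{\dim}$, and $\nabla\cdot\mathcal Pg=g$
\cite[Section 3.1, (3.12), and Corollary 3.4]{CM}.
\item[(c)] For $s=1,2$ and $w\in H^s(K)$ there is a $\pi\in\PP_k(K)$ with
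$\|w-\pi\|_K+k^{-1}\|w-\pi\|_{H^1(K)}\lesssim k^{-s}\|w\|_{H^s(K)}$
\cite{BSuri,Melenk}.
\end{itemize}

Let $\zeta(x):=\min(1,k\operatorname{dist}(x,\partial K))$, and fix
$\varphi\in C_c^\infty(K)$ with integral one. Put
\[
g_1:=\zeta f_1+\varphi\int_K(1-\zeta)f_1,\qquad g_2:=f-g_1 .
\]
Both functions have zero mean, and $g_1\in H_0^1(K)$. By the trace inequality,
the $L^2$ norm of $f_1$ on the strip $\{\zeta<1\}$ is at most a constant times
$k^{-1/2}\|f_1\|_{H^1(K)}$. Hence $\|g_1\|_{H^1(K)}\lesssim k^{1/2}H$ and
$\|g_2\|_K\lesssim k^{-1/2}H$.

Let $w:=\mathcal Bf=\mathcal Bg_1+\mathcal Bg_2$. By (a), $w\in H_0^1$ and
$\|w\|_{H^1(K)}\lesssim H$. Apply (c) with $s=2$ to $\mathcal Bg_1$ and with
$s=1$ to $\mathcal Bg_2$. This gives $\pi\in[\PP_k(K)]^{\dim}$ such that
$e:=w-\pi$ satisfies
\[
\|e\|_K\lesssim k^{-3/2}H,\qquad\|e\|_{H^1(K)}\lesssim k^{-1/2}H .
\]
By (b), $\tilde e:=e-\mathcal P\nabla\cdot e$ satisfies the same two bounds.
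Since $\nabla\cdot e=f-\nabla\cdot\pi\in\PP_{k-1}$, the field
\[
z:=\pi+\mathcal P\nabla\cdot e=w-\tilde e
\]
lies in $[\PP_k(K)]^{\dim}$. It satisfies $\nabla\cdot z=f$ and
$\|\nabla z\|_K\lesssim H$. Finally, the multiplicative trace inequality gives
\[
\|z\|_{\partial K}=\|\tilde e\|_{\partial K}
\lesssim\|\tilde e\|_K^{1/2}\|\tilde e\|_{H^1(K)}^{1/2}\lesssim k^{-1}H.\qedhere
\]
\end{proof}

The last lemma follows the face-bubble construction of Bernardi and Raugel
\cite{BR}.

\begin{lemma}
\label{lem:P0}
Let $r$ be piecewise constant on $\Th^s$ with zero mean. There is a
$\bv\in\bV^1$ with $\bar v=0$ on $\partial\Omega^s$,
$\int_{\partial K}\bar v\cdot n=\int_Kr$ for all $K\in\Th^s$, and
$\tnorm{\bv}^2\lesssim\mu\|r\|_{\Omega^s}^2$.
\end{lemma}

\begin{proof}
Since $\Omega^s$ is a Lipschitz domain, there is a
$\psi\in[H_0^1(\Omega^s)]^{\dim}$ with $\nabla\cdot\psi=r$ and
$\|\nabla\psi\|_{\Omega^s}\lesssim\|r\|_{\Omega^s}$. Let $I\psi$ be its
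Scott--Zhang interpolant on $\Th^s$, and let $\xi_F$ be the mean of $\psi-I\psi$
on the face $F$. Then $\xi_F=0$ on boundary faces, and by \eqref{eq:SZ},
\[
\|\nabla I\psi\|_{\Omega^s}^2+\sum_Fh_F^{\dim-2}|\xi_F|^2\lesssim\|r\|_{\Omega^s}^2 .
\]
If $k<\dim$, let $\phi_F:=1$ on $F$. If $k\ge\dim$, let $\phi_F$ be the product
of the barycentric coordinates of $F$, scaled to have mean one. In both cases
$\phi_F:=0$ on all other faces. The function
$\bar v:=I\psi+\sum_F\xi_F\phi_F$ lies in $\bar V_h$, vanishes on
$\partial\Omega^s$, and has the same face means as $\psi$. It therefore has the
required fluxes.

We claim that $\E_K(\xi_F\phi_F)\lesssim\mu h_F^{\dim-2}|\xi_F|^2$ for
$F\subset\partial K$. If $k<\dim$, then $\eta\le4\eta_0$ and the claim follows
from \eqref{eq:EK}. If $k\ge\dim$, then $\xi_F\phi_F$ is the trace of a face
bubble $b\in[\PP_{\dim}(K)]^{\dim}$ with
\[
\|\nabla b\|_K+h_K\|\nabla(\nabla\cdot b)\|_K\lesssim h_K^{\dim/2-1}|\xi_F|.
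\]
Take $z$ from Lemma~\ref{lem:div} with $f_1=\nabla\cdot b$ and $f_2=0$. Then
$b-z\in V^1(K)$, and the claim follows from \eqref{eq:coer} applied to the pair
$(b-z,b|_{\partial K})$.

The claim, \eqref{eq:EK}, and $d_h^I(\bar v)=0$ give
$\E(\bar v)\lesssim\mu\|r\|_{\Omega^s}^2$. It remains to choose $v|_K$ as the
minimizer in $\E_K(\bar v)$.
\end{proof}

\end{document}
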